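# The Exact Cost of Private Momentum Aggregation on Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a smooth loss is evaluated repeatedly on one example, its gradients change slowly, which lowers the cost of releasing them privately. We determine this cost with the sharp constant, over all concentrated differentially private mechanisms in high dimension. If step $t$ can turn a gradient through an angle $\theta_t\le\pi/2$, then releasing every gradient costs as much as $\Lambda=1+\sum_t\sin\theta_t$ single releases. For general query points, the cost is the best constant in a maximal inequality, and the optimal noise is a Gaussian free field. For momentum with parameter $\alpha\ge1/N$, batch size one and a fixed order of the $N$ examples, the minimax error on $G$-Lipschitz losses under $\rho$-zCDP is $(\frac1\pi+o(1))\,Gu\ln\frac1u$, where $u=\alpha\sqrt{d\Lambda/2\rho}$. With a fresh public permutation in every epoch, the saving is lost for accuracies below the sampling error.

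## 1 Introduction

A training run on sensitive data can expose many intermediate models, each influenced by the same individuals. The usual protection is to release every gradient estimate with noise, so that the whole run is differentially private. We use the following form of the guarantee.

**Definition 1** (zCDP; Bun and Steinke, 2016; Mironov, 2017). A mechanism $M$ is $\rho$-zCDP if $D_z(M(D)\,\|\,M(D'))\le z\rho$ for all neighboring datasets $D,D'$ and all $z>1$. Here $D_z$ is the Rényi divergence.

We consider empirical risk minimization (ERM) with the possibly non-convex objective
$$F(w)=\frac1N\sum_{i=1}^N f(w,x_i),\qquad w\in\mathbb R^d .$$
Tran and Cutkosky (2022) observed that, on a smooth loss, an example contributes almost the same gradient in consecutive epochs. They combined this with tree aggregation to release the momentum of normalized SGD with less noise. Their gradient norm bound has privacy term $\tilde O((\sqrt d/\epsilon N)^{2/3})$. Arora et al. (2023) and Murata and Suzuki (2023) reach the same exponent by privatizing gradient differences with periodic restarts. Lowy et al. (2024) improve it in some regimes by warm starts.

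A separate literature optimizes the correlation of the noise. It includes square-root factorizations (Le Ny and Pappas, 2014; Fichtenberger et al., 2023) and mechanisms for multiple epochs and momentum (Choquette-Choo et al., 2023; Kalinin and Lampert, 2024; Kalinin et al., 2026). These treat the contributions of an example as unrelated bounded vectors, so they gain nothing from smoothness. The sharp constants that we know of in this literature hold within the class of factorization mechanisms. Lower bounds for wider classes lose constant factors (Edmonds et al., 2020; Henzinger et al., 2023; Nikolov and Tang, 2024).

We ask: *exactly how much is the recurrence of examples worth, and which mechanism extracts all of it?*

**Contributions.** We first solve the full-batch problem when only the step lengths are constrained. Each step costs the sine of an angle, and a first-order autoregressive noise is optimal. The order of magnitude of this upper bound was known. The exact value and the matching lower bound are new. The lower bound allows nonlinear, biased and offline mechanisms.

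We then treat general query points and identify the minimax error with the best constant in a maximal inequality for stochastic processes. This can be polynomially smaller than any bound based on path length. An online mechanism comes within a logarithm of it without knowing the trajectory.

Finally, we find the minimax error for momentum with batch size one, the quantity released by Tran and Cutkosky. For a fixed data order, we replace their logarithm of the number of steps by $\frac1\pi\ln\frac1u$ and prove that this is optimal. In high dimension this improves on the square-root factorization even for one epoch. For random reshuffling, we prove that no mechanism has a comparable guarantee.

**Organization.** Section 2 defines the problem. Sections 3 and 4 treat full-batch gradients, and Section 5 treats momentum. Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

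**Assumptions.** Each $f(\cdot,x)$ is $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. In step $t=1,\dots,T$, an optimizer chooses $w_t$ from the earlier answers, subject to stated constraints. The mechanism then answers with an estimate of a target, which is either $\nabla F(w_t)$ or the momentum. The *error* of the mechanism is the supremum, over losses, datasets and optimizers, of
$$\max_t\big(\mathbb E\|\text{answer}_t-\text{target}_t\|^2\big)^{1/2}.$$
Our lower bounds use one fixed trajectory. They hold even if the mechanism knows this trajectory and sees the entire loss functions.

A *high-dimensional limit* is any sequence of problems with $d/(\rho+\ln NT)\to\infty$. All other parameters may vary along the sequence.

**Differential Privacy.** As in Kairouz et al. (2021), there is a null record with zero loss, and a neighbor is obtained by replacing one record with it. One Gaussian release of $\nabla F(w)$ then has error $G\mu$, where
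$$\mu=\frac1N\sqrt{\frac d{2\rho}} .$$
If neighbors may differ by an arbitrary replacement, our results hold with $\rho/4$ in place of $\rho$ in the formulas. In that case the sharp lower bounds also require $\rho\to0$ (Lemma 15).

**Correlated noise.** We bound sensitivity over the whole run, without bounding it step by step. The next lemma permits this. It is the Gaussian case of the Rényi filter of Feldman and Zrnic (2021).

**Lemma 2.** *Suppose a mechanism releases finitely many vectors $y_j=q_j(D,y_{<j})+\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,vI)$. If, for all neighbors $D,D'$ and all sequences $y$,*
$$\sum_j\|q_j(D,y_{<j})-q_j(D',y_{<j})\|^2\le2\rho v,$$
*then the mechanism is $\rho$-zCDP.*

## 3 Private Gradients Along a Path

Suppose the optimizer obeys $\|w_{t+1}-w_t\|\le\eta_t$ for prescribed $\eta_t>0$, as normalized methods do. Define
$$\theta_t=2\arcsin\min\Big\{\frac{L\eta_t}{2G},\frac1{\sqrt2}\Big\},\qquad r_t=\frac{\cos\theta_t}{1+\sin\theta_t},\qquad \Lambda=1+\sum_{t=1}^{T-1}\sin\theta_t. \tag{1}$$
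Thus $\theta_t$ is the angle through which a vector of length $G$ turns when its tip moves by $L\eta_t$, capped at $\pi/2$.

> **Algorithm 1: Gradient release with autoregressive noise**
>
> 1. Set $v=G^2\Lambda/(2\rho N^2)$. Draw independent $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,vI)$.
> 2. Set $\xi_1=\zeta_1$ and $\xi_{t+1}=r_t\xi_t+\sqrt{1-r_t^2}\,\zeta_{t+1}$.
> 3. On receiving $w_t$, release $\hat g_t=\nabla F(w_t)+\xi_t$.

**Theorem 3** (Privacy guarantee). *Algorithm 1 is $\rho$-zCDP.*

**Theorem 4** (Utility guarantee and optimality). *Algorithm 1 has error $G\mu\sqrt\Lambda$. In any high-dimensional limit with $\mu\sqrt\Lambda\to0$, every $\rho$-zCDP mechanism has error at least $(1-o(1))\,G\mu\sqrt\Lambda$.*

The condition $\mu\sqrt\Lambda\to0$ says only that the error is small compared with the trivial bound $G$. If $L\eta_t\ge\sqrt2G$ for all $t$, then $\Lambda=T$ and independent noise is optimal.

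Algorithm 1 can be rewritten as
$$\hat g_{t+1}=r_t\big(\hat g_t+\nabla F(w_{t+1})-\nabla F(w_t)\big)+(1-r_t)\nabla F(w_{t+1})+\text{noise}.$$
This is the recursion that motivates the method of Tran and Cutkosky. Exponentially correlated noise was also used by Hall et al. (2013) to release functions in a Sobolev space.

The gain lies in the accounting. For many small steps of length $\eta$, our squared error is about $\mu^2GL\eta T$. Bounding each step's sensitivity by $(1-r)G+rL\eta$ gives twice this value at the best $r$. Restarting every $q$ steps gives $\mu^2T(G/\sqrt q+L\eta\sqrt q)^2$, which is four times our value at the best $q$. The per-step worst case requires a gradient to grow in length, and a bounded gradient cannot do so at every step.

The lower bound is a tracing argument in the style of Bun et al. (2014), Dwork et al. (2015) and Cai et al. (2021). We correlate each record with the *error* of the mechanism and bound the correlation through the record's posterior mean. This loses no constant. An extension lemma then realizes the hard gradient sequences by losses with exactly the constants $G$ and $L$.

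**Corollary 5.** *Suppose $F(w_1)-\inf F\le R$. Run $w_{t+1}=w_t-\eta\hat g_t/\|\hat g_t\|$ with Algorithm 1 and $\eta T=(R^2/(GL\mu^2))^{1/3}$. A uniformly random iterate $\hat w$ satisfies*
$$\mathbb E\|\nabla F(\hat w)\|\le3(RGL\mu^2)^{1/3}+2G\mu+L\eta/2 .$$

## 4 Private Gradients at General Points

Step lengths do not tell us whether a trajectory runs straight, wanders or returns. The following quantity accounts for all distances.

**Definition 6.** For points $w_1,\dots,w_T$, let $S^2$ be the supremum of $\mathbb E\max_tZ_t^2$ over all real random variables $Z_1,\dots,Z_T$ with
$$\mathbb EZ_t^2\le G^2,\qquad \mathbb E(Z_s-Z_t)^2\le L^2\|w_s-w_t\|^2 .$$

Suprema of this kind are studied in the theory of chaining (Talagrand, 1990). Links between maximal inequalities and operator factorization are also classical (see Bennett, 1976). We show that $S$ is the exact cost of privacy.

Given nonnegative weights $c_t$ and $c_{st}$, define the matrix $P$ by
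$$x^\top Px=\sum_tc_tx_t^2+\sum_{s<t}c_{st}(x_s-x_t)^2 .$$
A centered Gaussian vector with covariance proportional to $P^{-1}$ is a *Gaussian free field*.

**Theorem 7** (Exact cost). *Fix distinct points $w_1,\dots,w_T$.*

*(a) There is a Gaussian free field such that adding an independent copy to each coordinate of the gradients is $\rho$-zCDP and has error at most $\mu S$. This holds for every optimizer whose pairwise distances are at most $\|w_s-w_t\|$.*

*(b) Consider a high-dimensional limit in which $\mu\sqrt T\to0$ and the points span $o(d)$ dimensions. Every $\rho$-zCDP mechanism has error at least $(1-o(1))\,\mu S$ at these points.*

For example, suppose the steps are orthogonal, so that $\|w_s-w_t\|=\eta\sqrt{|s-t|}$. Each $Z_t-Z_1$ is a sum of at most one dyadic increment per level. On each level the squared increments have total expectation at most $L^2\eta^2T$. Hence $S\le G+\lceil\log_2T\rceil L\eta\sqrt T$. When $L\eta\sqrt T=G$, the error is $O(G\mu\log T)$, while the best guarantee from step lengths alone is of order $G\mu T^{1/4}$.

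Theorem 7 needs bounds on the distances in advance. Building nets online removes this need at a logarithmic cost.

**Theorem 8** (Online guarantee). *Let $0<\varepsilon\le G$ and $J=\lceil\log_2(2G/\varepsilon)\rceil$. There is a $\rho$-zCDP mechanism, allowed to halt, with the following properties against any optimizer. With probability at least $1-T^{J+1}e^{-d/2}$, every answer is within $\varepsilon$ of $\nabla F(w_t)$. It does not halt while the points received so far satisfy $16(J+1)\mu S\le\varepsilon$.*

## 5 Optimal Momentum Aggregation

Now let there be $E$ epochs, so that $T=EN$, and let every step have length at most $\eta$. Step $t=(e-1)N+j$ uses the single gradient $g_{e,j}=\nabla f(w_t,x_j)$. The target is
$$m_t=\beta m_{t-1}+\alpha g_{e,j},\qquad m_0=0,\qquad\beta=1-\alpha .$$
We assume $1/N\le\alpha\le1$, as Tran and Cutkosky do. Two consecutive visits to an example are at distance at most $\eta N$. Let $\theta$ and $r$ be given by (1) for that distance, and put
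$$\Lambda=1+(E-1)\sin\theta,\qquad u=\alpha\sqrt{d\Lambda/2\rho}.$$

Across epochs we use the noise of Algorithm 1. Within an epoch we use the square root $a_j=\binom{2j}j4^{-j}\beta^j$ of the momentum filter, with $a_j=0$ for $j<0$. We smooth this filter over $B$ steps, because changes of the momentum on shorter time scales are smaller than the noise.

> **Algorithm 2: Momentum release**
>
> 1. Set $B=\lceil u/\alpha\rceil$, $h_j=\frac1B\sum_{l=0}^{B-1}a_{j-l}$, $\chi=\sum_{j\ge0}h_j^2$ and $v=(\chi+1)G^2\Lambda/(2\rho)$.
> 2. For each $j=0,\dots,N$, draw an independent sequence $(\xi_{e,j})_{e\le E}$ as in Algorithm 1, with variance $v$ and correlation $r$.
> 3. At step $t=(e-1)N+j$, compute $y_{e,j}=\sum_{i=1}^jh_{j-i}g_{e,i}+\xi_{e,j}$ and release
> $$\hat m_t=\alpha\sum_{l=1}^jh_{j-l}\,y_{e,l}+\alpha\sum_{e'<e}\beta^{\,t-e'N}y_{e',0}.$$
> 4. At the end of epoch $e$, compute $y_{e,0}=\sum_{i=1}^N\beta^{N-i}g_{e,i}+\xi_{e,0}$.

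**Theorem 9** (Privacy guarantee). *Algorithm 2 is $\rho$-zCDP.*

**Theorem 10** (Utility guarantee and optimality). *If $u\le1$, Algorithm 2 has error at most*
$$Gu\Big(\frac1\pi\ln\frac1u+7\Big).$$
*In any high-dimensional limit with $u\to0$, every $\rho$-zCDP mechanism has error at least $(1-o(1))\,\frac G\pi\,u\ln\frac1u$.*

Without smoothing, the factor $\ln(1/u)$ would be $\ln(1/\alpha)$. The ratio of the two can be arbitrarily large, so the small bias is useful even when $E=1$.

The fixed order is essential.

**Theorem 11** (Reshuffling). *Let $\alpha=1/N$ with $N\ge2$, and let each epoch use an independent uniform permutation. Suppose a mechanism is $\rho$-zCDP for every value of the permutations. There are absolute constants $c,C>0$ such that, if $d\ge C(\rho+\ln N)$, its error is at least*
$$c\,G\min\{\mu\sqrt E,\;N^{-1/2}\}.$$
*This holds even for linear losses, and with the squared error averaged over the permutations.*

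The sensitivity-reduced algorithm of Tran and Cutkosky is written with fresh permutations, and its privacy proof applies to every value of them. For $G=L=1$, $\alpha=1/N$ and $\eta=1/\sqrt{NT}$, the variance calculation behind their Section 4 gives momentum error $\tilde O(\mu E^{1/4})$. Theorem 11 rules this out, for example when $d=E=\sqrt N$ and $\rho$ is constant. Their decomposition of the momentum uses that steps $t$ and $t-N$ visit the same example, so it requires a fixed order. Their final gradient bound includes an $N^{-1/2}$ term and is not contradicted.

## 6 Conclusions

We have determined how much smoothness reduces the cost of releasing gradients and momentum. In the regimes studied, linear mechanisms with Gaussian noise are optimal among all private mechanisms, including the constant. The optimal noise is positively correlated between visits to an example, with a correlation determined by the distance between the visits.

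**Limitations:** The lower bounds concern the release of gradients and momentum. They are not lower bounds for finding stationary points, and Corollary 5 does not improve the exponent $2/3$. We do not determine sharp constants for $(\epsilon,\delta)$-DP, bounded dimension, secret sampling or $\alpha<1/N$. The privacy guarantees assume that $G$ and $L$ are valid bounds.

## A Rényi Differential Privacy

### A.1 Proof of Lemma 2

Let $p_j,p_j'$ be the conditional densities of $y_j$ under $D,D'$, and let $\delta_j$ be the difference of their means. Completing the square gives
$$p_j^z\,(p_j')^{1-z}=\exp\big(z(z-1)\|\delta_j\|^2/2v\big)\,\tilde p_j,$$
where $\tilde p_j$ is a probability density in $y_j$ for each $y_{<j}$. The product of the exponential factors is at most $e^{z(z-1)\rho}$ for every $y$. The product of the $\tilde p_j$ integrates to one. ∎

When applying the lemma, we condition on the optimizer's own randomness.

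### A.2 A sharp tracing inequality

Fix bounds $D_{st}\ge0$. A *stream* is a matrix with $T$ rows $g_t$. It is *admissible* if $\|g_t\|\le G$ and $\|g_s-g_t\|\le D_{st}$ for all $s,t$. The null record holds the zero stream. We write $\|\cdot\|_*$ for the nuclear norm and $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$.

Divide $bB$ records into $b$ groups of size $B$, and let $c(i)$ be the group of record $i$. Record $i$ holds an admissible stream $g^{(i)}\in\mathbb R^{T\times n}$. Given a matrix $A$ with columns $A_1,\dots,A_b$ and a matrix $W\in\mathbb R^{k\times T}$, define
$$\mathcal T=\sum_i(A_{c(i)}\otimes W)\,g^{(i)}.$$

**Lemma 12.** *Let $\Phi\in\mathbb R^{T\times M}$ be admissible, let $0<\gamma\le1$, and put $\kappa=\sqrt{2\rho/n}$. There is a distribution on datasets, not depending on $A$ or $W$, under which every $\rho$-zCDP output $Y$ satisfies*
$$\|Y-\mathcal T\|_{L^2}\ge\|A\|_*\|W\Phi\|_*\left[\frac{(1-\kappa)(1+\gamma)^{-2}}{\kappa\sqrt b+\sqrt{k\operatorname{rank}A}\,/(\gamma B)}-2B\sqrt{bT}\,e^{-n\gamma^2/8}\right].$$

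*Proof.* We may assume that the left side is finite.

*The distribution.* Draw independent $M\times n$ matrices $\Theta_c$ and $\Xi_i$, with independent centered Gaussian entries of variances $\gamma^2/n$ and $1/n$ respectively. Put $X_i=\Theta_{c(i)}+\Xi_i$. Let $g^{(i)}=(1+\gamma)^{-2}\Phi X_i$ if this stream is admissible, and $g^{(i)}=0$ otherwise.

For any row vector $\phi$, Gaussian concentration gives
$$\Pr\big[\|\phi X_i\|>(1+\gamma)^2\|\phi\|\big]\le e^{-n\gamma^2/2}.$$
There are at most $T^2$ constraints. So each stream is set to zero with probability at most $T^2e^{-n\gamma^2/2}$.

Let $Q=(1+\gamma)^{-2}A\otimes(W\Phi)$, with column blocks $Q_1,\dots,Q_b$, and put $\mathcal E=Y-\sum_iQ_{c(i)}X_i$. A centered Gaussian vector satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Also $\sum_c\|A_c\|\le\sqrt b\|A\|_*$. Applying Cauchy–Schwarz to each record's truncation error gives
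$$\|\mathcal E\|_{L^2}\le\|Y-\mathcal T\|_{L^2}+2B\sqrt{bT}\,e^{-n\gamma^2/8}\|A\|_*\|W\Phi\|_* . \tag{2}$$

*The statistic.* Let $U$ be the partial isometry in the polar decomposition of $Q$, with column blocks $U_c$. Then $\|U\|_{\rm op}\le1$ and $\|U\|_F^2\le k\operatorname{rank}A$. The matrices $H_c=U_c^\top Q_c$ are the diagonal blocks of $(Q^\top Q)^{1/2}$. They are positive semidefinite, and $\sum_c\operatorname{tr}H_c=\|Q\|_*$. Define
$$\Gamma=-\sum_i\mathbb E\langle\mathcal E,U_{c(i)}\Xi_i\rangle .$$

*Upper bound on $\Gamma$.* The Gaussian matrix $\sum_{i:c(i)=c}\Xi_i-\gamma^{-2}\Theta_c$ is uncorrelated with every $X_i$. It is therefore independent of the $X_i$ jointly, and hence of $\mathcal E$. Thus
$$\Gamma=-\gamma^{-2}\,\mathbb E\Big\langle\mathcal E,\sum_cU_c\Theta_c\Big\rangle\le\gamma^{-1}\|U\|_F\,\|\mathcal E\|_{L^2}. \tag{3}$$

*Lower bound on $\Gamma$.* Put $\hat\Xi_i=\mathbb E[\Xi_i\mid Y,\Theta,\Xi_{-i}]$, and condition on $\Theta,\Xi_{-i}$. For every value of $\Xi_i$, the law of $Y$ has KL divergence at most $\rho$ from its law with record $i$ nulled. The latter law does not depend on $\Xi_i$. So the conditional mutual information of $\Xi_i$ and $Y$ is at most $\rho$.

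A distribution with mean $m$ has KL divergence at least $n\|m\|^2/2$ from $\mathcal N(0,I/n)$. Applying this to the posterior of $\Xi_i$ yields
$$\|\hat\Xi_i\|_{L^2}\le\kappa . \tag{4}$$

With $c=c(i)$, the matrix $\mathcal E+Q_c\Xi_i$ is a function of $Y,\Theta,\Xi_{-i}$. Therefore
$$-\mathbb E\langle\mathcal E,U_c\Xi_i\rangle=\operatorname{tr}H_c-\mathbb E\langle U_c^\top\mathcal E+H_c\Xi_i,\hat\Xi_i\rangle\ge(1-\kappa)\operatorname{tr}H_c-\kappa\|U_c^\top\mathcal E\|_{L^2}.$$
Here we used $\|H_c\Xi_i\|_{L^2}=\|H_c\|_F\le\operatorname{tr}H_c$. Since $\sum_c\|U_c^\top\mathcal E\|_{L^2}^2\le\|\mathcal E\|_{L^2}^2$, summing over $i$ gives
$$\Gamma\ge B(1-\kappa)\|Q\|_*-\kappa B\sqrt b\,\|\mathcal E\|_{L^2}.$$
Combine this with (2), (3) and $\|Q\|_*=(1+\gamma)^{-2}\|A\|_*\|W\Phi\|_*$. ∎

Call $W$ *normalized* if the squares of the $\ell_1$ norms of its rows sum to at most one. By Minkowski's inequality, any random matrix $X$ with rows $X_t$ then satisfies
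$$\|WX\|_{L^2}\le\max_t\|X_t\|_{L^2}. \tag{5}$$

In a high-dimensional limit we will have $n/d\to1$, and so $\kappa\to0$. We always let $\gamma\to0$ slowly enough that $n\gamma^2/\ln NT\to\infty$. The exponential term in Lemma 12 is then smaller than every fixed power of $1/(NT)$, and is negligible.

## B Proof of Section 3

### B.1 Privacy

For $r=\cos\theta/(1+\sin\theta)$ we have $r^2=(1-\sin\theta)/(1+\sin\theta)$. Comparing coefficients gives the identity
$$\frac{\|g'-rg\|^2}{1-r^2}=\frac{\cot\theta}2\|g'-g\|^2+\frac{\tan(\theta/2)}2\big(\|g\|^2+\|g'\|^2\big)+\frac{\|g'\|^2-\|g\|^2}2 .$$
Apply it to consecutive gradients $g_t=\nabla f(w_t,x)$ of one record. Either $\cot\theta_t=0$, or $\|g_{t+1}-g_t\|^2\le2G^2(1-\cos\theta_t)$. In both cases the first two terms total at most
$$G^2\cot\theta_t\,(1-\cos\theta_t)+G^2\tan(\theta_t/2)=G^2\sin\theta_t .$$
The last term telescopes, so
$$\|g_1\|^2+\sum_{t<T}\frac{\|g_{t+1}-r_tg_t\|^2}{1-r_t^2}\le\frac{\|g_1\|^2+\|g_T\|^2}2+G^2\sum_{t<T}\sin\theta_t\le G^2\Lambda. \tag{6}$$

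Put $y_1=\hat g_1$ and $y_{t+1}=(\hat g_{t+1}-r_t\hat g_t)/\sqrt{1-r_t^2}$. The vectors $y_{\le t}$ determine $\hat g_{\le t}$, and the noise in $y_t$ is $\zeta_t$. By (6), the sum in Lemma 2 is at most $G^2\Lambda/N^2=2\rho v$. This proves Theorem 3. ∎

### B.2 Utility and optimality

We first construct a stream for which (6) is tight.

**Lemma 13.** *For $0<\gamma\le1$ there are a matrix $\Phi$ and a normalized $W$ with at most $\Lambda/\gamma$ rows such that*
$$\|\Phi_t\|=G,\qquad\|\Phi_{t+1}-\Phi_t\|\le L\eta_t,\qquad\|W\Phi\|_*\ge(1-\gamma)G\sqrt\Lambda .$$

*Proof.* Write $s_t=\sin\theta_t$, and set $s_0=s_T=1$. Let $\omega_\tau=(s_{\tau-1}+s_\tau)/2$, so that $\sum_{\tau=1}^T\omega_\tau=\Lambda$. Let $K$ be the symmetric matrix with $K_{t\tau}=\prod_{t\le l<\tau}r_l$ for $t\le\tau$. Define $\Phi_{t\tau}=G\sqrt{\omega_\tau}K_{t\tau}$.

Using $r_t^2(1+s_t)=1-s_t$, induction from the two ends gives
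$$\sum_{\tau\le t}\omega_\tau K_{t\tau}^2=\frac{1+s_t}2\quad(t\le T),\qquad\sum_{\tau>t}\omega_\tau K_{t+1,\tau}^2=\frac{1+s_t}2\quad(t<T).$$
It follows that $\|\Phi_t\|^2=G^2$ and $\langle\Phi_t,\Phi_{t+1}\rangle=G^2r_t(1+s_t)=G^2\cos\theta_t$. Hence $\|\Phi_{t+1}-\Phi_t\|=2G\sin(\theta_t/2)\le L\eta_t$.

Greedily partition $\{1,\dots,T\}$ into maximal intervals whose internal steps have $\sum s_l\le\gamma$. There are at most $1+(\Lambda-1)/\gamma\le\Lambda/\gamma$ intervals. Since $r_l\ge1-s_l$, we have $K_{t\tau}\ge1-\gamma$ within each interval.

For an interval $I$, put $\omega_I=\sum_{t\in I}\omega_t$ and
$$W_{It}=\frac{\omega_t\mathbf 1_{t\in I}}{\sqrt{\Lambda\omega_I}},\qquad V_{I\tau}=\sqrt{\frac{\omega_\tau}{\omega_I}}\,\mathbf 1_{\tau\in I}.$$
Then $W$ is normalized and $V$ has orthonormal rows. Therefore
$$\|W\Phi\|_*\ge\langle W\Phi,V\rangle=\frac G{\sqrt\Lambda}\sum_I\frac1{\omega_I}\sum_{t,\tau\in I}\omega_t\omega_\tau K_{t\tau}\ge(1-\gamma)G\sqrt\Lambda .\qquad∎$$

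*Proof of Theorem 4.* Each $\xi_t$ has law $\mathcal N(0,vI)$, so the error of Algorithm 1 is $\sqrt{dv}=G\mu\sqrt\Lambda$.

For the lower bound, place the $w_t$ in order on a line, with gaps $\eta_t$. Let $D_{st}=L\|w_s-w_t\|$. The matrix $\Phi$ of Lemma 13 is admissible by the triangle inequality. By Lemma 14, every admissible stream in the $n=d-1$ directions orthogonal to the line is the gradient sequence of an allowed loss.

Apply Lemma 12 with $b=1$, $B=N$ and $A=1/N$. Take $Y$ to be $W$ times the matrix of answers. By (5), the error is at least
$$(1-o(1))\,\frac{G\sqrt\Lambda}{N\kappa+\gamma^{-3/2}\sqrt\Lambda}.$$
We have $N\kappa=(1+o(1))/\mu$. Letting $\gamma\to0$ slowly enough that $\gamma^{-3/2}\mu\sqrt\Lambda\to0$ finishes the proof. ∎

*Proof of Corollary 5.* We have
$$\langle\nabla F(w_t),\hat g_t/\|\hat g_t\|\rangle\ge\|\hat g_t\|-\|\xi_t\|\ge\|\nabla F(w_t)\|-2\|\xi_t\| .$$
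Sum the smoothness inequality over $t$, and use $\sin\theta_t\le L\eta/G$. This gives
$$\mathbb E\|\nabla F(\hat w)\|\le\frac R{\eta T}+\frac{L\eta}2+2\mu\sqrt{G^2+GL\eta T}.$$
Bound the square root by $G+\sqrt{GL\eta T}$ and substitute the value of $\eta T$. ∎

## C Proof of Section 4

*Proof of Theorem 7.* Put $D_{st}=L\|w_s-w_t\|$. Consider the semidefinite program
$$\min_{c\ge0}\ G^2\sum_tc_t+\sum_{s<t}c_{st}D_{st}^2\qquad\text{subject to }P\succeq e_te_t^\top\text{ for all }t. \tag{7}$$
Its dual maximizes $\sum_t(\Sigma_t)_{tt}$ over matrices $\Sigma_1,\dots,\Sigma_T\succeq0$ whose sum $\Sigma$ satisfies
$$\Sigma_{tt}\le G^2,\qquad(e_s-e_t)^\top\Sigma(e_s-e_t)\le D_{st}^2 .$$
Program (7) is strictly feasible and has bounded sublevel sets. So the two values agree, and both are attained.

The common value is $S^2$. Given $Z$ as in Definition 6, let $\tau$ be the first index maximizing $Z_t^2$. Then $\Sigma_t=\mathbb E[ZZ^\top\mathbf 1_{\tau=t}]$ is dual feasible and has value $\mathbb E\max_tZ_t^2$. Conversely, given a dual feasible point, draw $\tau$ uniformly and then $Z\sim\mathcal N(0,T\Sigma_\tau)$. This $Z$ satisfies the constraints of Definition 6, and $\mathbb EZ_\tau^2=\sum_t(\Sigma_t)_{tt}$.

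(a) Let $P$ solve (7). Its constraints imply that $P$ is invertible and that $(P^{-1})_{tt}\le1$. Add noise with covariance $vP^{-1}$ in each coordinate, where $v=S^2/(2\rho N^2)$. The error is at most $\sqrt{dv}=\mu S$.

Write $P=C^\top C$ with $C$ lower triangular. Multiplying the answers by $C$ is an invertible causal transformation that makes the noise independent. For a record with gradients $g_t$, the sum in Lemma 2 is
$$N^{-2}\Big(\sum_tc_t\|g_t\|^2+\sum_{s<t}c_{st}\|g_s-g_t\|^2\Big)\le S^2/N^2=2\rho v .$$

(b) Take a dual optimum. The matrix $\Phi=[\Sigma_1^{1/2}\ \cdots\ \Sigma_T^{1/2}]$ is admissible, because $\Phi\Phi^\top=\Sigma$. The diagonal matrix $W$ with entries $(\Sigma_t)_{tt}^{1/2}/S$ is normalized.

Let row $t$ of $V$ be a unit vector supported on block $t$ and pointing along row $t$ of $\Sigma_t^{1/2}$. These rows are orthonormal, so
$$\|W\Phi\|_*\ge\langle W\Phi,V\rangle=\sum_t(\Sigma_t)_{tt}/S=S .$$
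Use Lemmas 12 and 14 in the orthogonal complement of the points, with $b=1$, $B=N$, $A=1/N$ and $k=T$. The error is at least $(1-o(1))S/(N\kappa+\sqrt T/\gamma)$. Choose $\gamma$ so that $\mu\sqrt T/\gamma\to0$. ∎

*Proof of Theorem 8.* For $j=0,\dots,J$, let $\ell_j=2^{-j}G/L$ and maintain an initially empty set $C_j$. Put $v=\varepsilon^2/(16d(J+1))$.

On receiving $w$, process the levels in increasing order. If no point of $C_j$ is within $\ell_j$ of $w$, insert $w$ into $C_j$ and make one measurement with fresh $\mathcal N(0,vI)$ noise:

- If $j=0$, measure $\nabla F(w)$.
- If $j\ge1$, choose a parent $w'\in C_{j-1}$ within $\ell_{j-1}$ of $w$, and measure $\nabla F(w)-\nabla F(w')$.

To answer, choose a point of $C_J$ within $\ell_J$ of $w$, and add up the $J+1$ measurements along its chain of parents. Charge $4L^2\ell_j^2$ for a measurement at level $j$. Halt before the total charge would exceed $2\rho vN^2$.

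Each charge bounds $N^2$ times the squared sensitivity, so Lemma 2 gives privacy.

The bias of an answer is at most $L\ell_J\le\varepsilon/2$. Draw one noise vector in advance for each time and level. The noise in an answer is then one of $T^{J+1}$ fixed sums of $J+1$ such vectors. Each sum has norm above $2\sqrt{d(J+1)v}=\varepsilon/2$ with probability at most $e^{-d/2}$. A union bound proves the accuracy claim.

It remains to bound the charge, including any proposed insertion. Draw $c$ uniformly from $C_j$ and set
$$Z_t=L\sqrt{|C_j|}\,\big(\ell_j/2-\|w_t-c\|\big)_+ .$$
The balls of radius $\ell_j/2$ around the points of $C_j$ are disjoint. So between two points, the absolute changes of these bump functions sum to at most the distance. Hence $Z$ satisfies Definition 6, and $S^2\ge|C_j|L^2\ell_j^2/4$. The total charge is therefore at most $16(J+1)S^2$. This is at most $2\rho vN^2$ whenever $16(J+1)\mu S\le\varepsilon$. ∎

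## D Proof of Section 5

### D.1 Privacy

The answers are computed from the $y_{e,j}$. For $e\ge2$, replace $y_{e,j}$ by $(y_{e,j}-ry_{e-1,j})/\sqrt{1-r^2}$, so that the noises become independent. Put
$$\delta_1=g_{1,i},\qquad\delta_e=(g_{e,i}-rg_{e-1,i})/\sqrt{1-r^2}.$$
Nulling record $i$ shifts release $(e,j)$ by $h_{j-i}\delta_e$ for $j\ge1$, and by $\beta^{N-i}\delta_e$ for $j=0$. By (6), the squared shifts sum to at most $(\chi+1)G^2\Lambda=2\rho v$. Lemma 2 proves Theorem 9. ∎

### D.2 Utility

The generating function of $(a_j)$ is $(1-\beta x)^{-1/2}$. Hence $h*h$ is the sequence $(\beta^j)$ convolved with a probability distribution on the nonnegative integers that has mean $B-1$.

Let $m'_j=\alpha\sum_{i\le j}\beta^{j-i}g_{e,i}$ be the part of the momentum coming from the current epoch, with $m'_j=0$ for $j\le0$. Without noise, the first sum in $\hat m_t$ is an average of delayed values of $m'$, with mean delay $B-1$. The second sum is exactly the contribution of the earlier epochs. Since $\|m'_j-m'_{j-1}\|\le2\alpha G$, the bias is always at most $2\alpha G(B-1)\le2Gu$.

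The noises in the two sums are independent. Also $\sum_{q\ge0}\beta^{qN}\le(1-e^{-1})^{-1}<\sqrt3$. The mean squared norm of the noise is therefore at most
$$\alpha^2dv(\chi+3)=G^2u^2(\chi+1)(\chi+3)\le G^2u^2(\chi+2)^2 .$$
So the error is at most $Gu(\chi+4)$.

To bound $\chi$, note that $a_j$ is nonincreasing for $j\ge0$, and that $a_j\le\beta^j/\sqrt{\pi j}$ for $j\ge1$. Moreover,
$$\sum_{l<B}a_l\le2B\tbinom{2B}B4^{-B}\le2\sqrt{B/\pi}.$$
Use $h_j\le2/\sqrt{\pi B}$ for $j<2B$, and $h_j\le a_{j-B+1}$ for $j\ge2B$. Since $\alpha B\ge u$,
$$\chi\le\frac8\pi+\frac1\pi\int_u^\infty\frac{e^{-2x}}x\,dx\le\frac1\pi\ln\frac1u+3 .$$
This proves the upper bound in Theorem 10. ∎

### D.3 Optimality

Let the trajectory move along a line with steps of length $\eta$, and put $n=d-1$. Take $\Phi$ and $W$ from Lemma 13 for $E$ points with gaps $\eta N$. Let $\gamma\to0$ slowly, with $\gamma\ge1/\ln(1/u)$. In this proof the group size and the number of groups are
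$$B=\lceil\gamma^{-3}u/\alpha\rceil,\qquad b=\lfloor\gamma/(\alpha B)\rfloor .$$
Then $bB\le N$ and $\beta^{bB}\ge1-\gamma$. Since $u/\alpha\to\infty$, we also have $\ln b=(1-o(1))\ln(1/u)$.

For $i\le bB$, give record $i$ the gradient stream $\beta^ig^{(i)}$, with $g^{(i)}$ as in Lemma 12. Lemma 14 realizes it by an allowed loss. Let the other records be null. For $c=0,\dots,b$,
$$\beta^{-cB}m_{(e-1)N+cB}=m_{(e-1)N}+\alpha\sum_{i\le cB}g^{(i)}_e .$$

Form the left sides from the mechanism's answers, with $\hat m_0=0$. Subtract their average over $c$, divide by $\sqrt{b+1}$, and apply $W$ across epochs. Centering removes the term $m_{(e-1)N}$. The result $Y$ therefore estimates $\mathcal T$ for
$$A=\alpha(b+1)^{-1/2}\Delta^+,$$
where $\Delta^+$ is the pseudoinverse of the $b\times(b+1)$ matrix $\Delta$ of consecutive differences. Centering is an orthogonal projection, so by (5), $\|Y-\mathcal T\|_{L^2}$ is at most $(1-\gamma)^{-1}$ times the mechanism's error.

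The singular values of $\Delta$ are $2\sin\frac{\pi l}{2(b+1)}\le\frac{\pi l}{b+1}$ for $l=1,\dots,b$. Hence $\|A\|_*\ge\frac\alpha\pi\sqrt b\,\ln b$. Further, $k\le\Lambda/\gamma$ gives $\sqrt k/(\gamma B)\le\gamma^{3/2}\kappa$. By Lemma 12, the error is at least
$$(1-o(1))\,\frac{\alpha\ln b}\pi\cdot\frac{G\sqrt\Lambda}\kappa=(1-o(1))\,\frac G\pi\,u\ln\frac1u .\qquad∎$$

### D.4 Reshuffling

Take $f(w,x)=\langle w,x\rangle$ with $\|x\|\le G$, and use the first $E'=\min\{E,N\}$ epochs. We have
$$m_{eN}-\beta^Nm_{(e-1)N}=\sum_iq_{ei}x_i,$$
where the rows of $q$ are independent uniform permutations of $(\alpha\beta^j)_{0\le j<N}$. With $A=q/\sqrt{E'}$, the mechanism yields an estimate of $Ax$ whose $L^2$ error is at most twice its own.

Let $\bar q$ be $q$ with its rows centered, and let $s$ be their common norm. Consecutive values of $\beta^j$ differ by at least $1/(3N)$, so $s\ge c_0/\sqrt N$ for an absolute constant $c_0>0$. Distinct rows satisfy $\mathbb E\langle\bar q_e,\bar q_{e'}\rangle^2=s^4/(N-1)$. Thus $\mathbb E\|\bar q\bar q^\top\|_F^2\le2E's^4$.

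Hölder's inequality for singular values, followed by Jensen's inequality, gives
$$\mathbb E\|q\|_*\ge\mathbb E\|\bar q\|_*\ge\mathbb E\,\frac{\|\bar q\|_F^3}{\|\bar q\bar q^\top\|_F}\ge\frac{E's}{\sqrt2}.$$

For each value of the permutations, apply Lemma 12 to one-row streams, with $\Phi=G$, $W=1$, $B=\gamma=1$, $b=N$ and $n=d$. The distribution of the data does not depend on the permutations. If $C$ is large, then $\kappa\le1/2$ and the bracket in the lemma is at least $1/(16(\kappa\sqrt N+\sqrt{E'}))$. Averaging over the permutations, the error is at least a constant times
$$\frac{G\sqrt{E'/N}}{\kappa\sqrt N+\sqrt{E'}}\ge\frac G2\min\{\mu\sqrt{E'},N^{-1/2}\}.$$
If $E>N$, then $\mu\sqrt{E'}\ge N^{-1/2}$. So $E'$ may be replaced by $E$, which proves Theorem 11. ∎

## E Technical Lemmas

The first lemma adapts the convex envelope construction of Azagra et al. (2018). Using Huber functions in place of paraboloids preserves the Lipschitz constant as well as the smoothness constant.

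**Lemma 14.** *Suppose $\|g_t\|\le G$ and $\|g_s-g_t\|\le L\|w_s-w_t\|$ for all $s,t$. Suppose also that every $g_t$ is orthogonal to all differences $w_s-w_{s'}$. Then there is a $G$-Lipschitz, $L$-smooth function $f$ on $\mathbb R^d$ with $\nabla f(w_t)=g_t$ for all $t$.*

*Proof.* Let $H(y)=\frac L2\|y\|^2$ for $\|y\|\le G/L$, and $H(y)=G\|y\|-\frac{G^2}{2L}$ otherwise. This function is even, convex, $G$-Lipschitz and $L$-smooth. Define
$$p_t(y)=H\Big(y-w_t+\frac{g_t}L\Big)-\frac{\|g_t\|^2}{2L},\qquad q_t(y)=\frac{\|g_t\|^2}{2L}-H\Big(y-w_t-\frac{g_t}L\Big).$$
Both vanish at $w_t$ and have gradient $g_t$ there.

Put $z=w_s-w_t+(g_s+g_t)/L$ and $a^2=(\|g_s\|^2+\|g_t\|^2)/(2L^2)$, so that $a\le G/L$. Orthogonality and the parallelogram law give $\|z/2\|\ge a$. By convexity,
$$p_t(y)-q_s(y)\ge2H(z/2)-La^2\ge0 .$$

Consider the functions $\varphi\le\min_tp_t$ for which $\varphi+\frac L2\|\cdot\|^2$ is convex. Let $f$ be their pointwise supremum, which belongs to the same class. Each $q_t$ is in the class, so $q_t\le f\le p_t$.

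For any vector $h$, the functions
$$f(\cdot+h)-G\|h\|\qquad\text{and}\qquad\tfrac12\big(f(\cdot+h)+f(\cdot-h)\big)-\tfrac L2\|h\|^2$$
are also in the class, and hence are at most $f$. The first comparison shows that $f$ is $G$-Lipschitz. The second shows that $f-\frac L2\|\cdot\|^2$ is concave. Since $f+\frac L2\|\cdot\|^2$ is convex, $f$ is $L$-smooth. Finally, $q_t\le f\le p_t$ forces $\nabla f(w_t)=g_t$. ∎

The last lemma handles arbitrary replacements. The upper bounds carry over with $\rho/4$, because half the difference of two admissible streams is admissible. The lower bounds use privacy only through (4).

**Lemma 15.** *If $Y$ is $\rho$-zCDP under replacement and $\rho\le1$, then (4) holds with $\kappa^2=(\rho/2+C\rho^{3/2})/n$, for an absolute constant $C$.*

*Proof.* Condition on $\Theta,\Xi_{-i}$. Let $P_\xi$ be the law of $Y$ given $\Xi_i=\xi$, and let $\bar P$ be its average over $\xi$. Put $p=dP_\xi/d\bar P$ and $p'=dP_{-\xi}/d\bar P$. Write $\mathbb E_0$ for the expectation with $\xi$ and $Y\sim\bar P$ independent.

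The posterior mean is $\mathbb E_\xi[\xi(p-p')/2]$. Bessel's inequality therefore gives
$$n\,\mathbb E\|\hat\Xi_i\|_F^2\le\tfrac14\mathbb E_0(p-p')^2 .$$
With $m=\max\{p,p'\}$, we have $(p-p')\ln(p/p')\ge(p-p')^2/m\ge(p-p')^2(2-m)$. Hence
$$(p-p')^2\le(p-p')\ln(p/p')+4|p-1|^3+4|p'-1|^3 .$$
The expectation of the first term is a sum of two KL divergences between neighbors, so it is at most $2\rho$.

By zCDP and convexity in $\bar P$, we have $\mathbb E_0p^z\le e^{z(z-1)\rho}$ for $z\ge1$ and for $z\le0$. Put $x=|\ln p|/\sqrt\rho$. Taking $z=\pm4/\sqrt\rho$ gives $\mathbb E_0e^{4x}\le2e^{20}$. Also
$$|p-1|^3\le\rho^{3/2}x^3e^{3x}\le6\rho^{3/2}e^{4x}.$$
The same bounds hold for $p'$, and the claim follows. ∎
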